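# Mixing Krasovskii and Shifted Passivity: Describing Functions and the Limits of Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same distributed integral controller is used for output consensus of Krasovskii passive networks and of shifted passive networks. We determine what remains when the two properties are mixed. Consider a contracting system on a compact convex operating region. We prove that its describing function has nonnegative real part, at every bias, amplitude and frequency, if and only if it is a limit of sums of a strictly Krasovskii passive and a strictly shifted passive system. The limit is in long-run root mean square, uniformly over inputs with any given rate bound. No rate bound is needed for input-affine systems. The construction also shows that, under the integral controller, two agents of different types can have any smooth periodic waveform other than a sinusoid as a stable limit cycle. Moreover, every linear time-invariant controller with strongly connected first-order integral action fails for some mixed network, even if it knows the type of each agent.

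## 1 Introduction

Output consensus asks the outputs of several systems to approach a common value. A typical instance is current sharing among the sources of a power network. Passivity is attractive for this problem because it can be verified one device at a time [7, 8].

Since the operating point depends on unknown loads, two variants of passivity are in use. Shifted passivity [3], imposed at every equilibrium as in [4], has the supply rate $(y-y^*)^\top(u-u^*)$. Krasovskii passivity [2], also called $\delta$-passivity [5, 6], has the supply rate $\dot y^\top\dot u$. Kawano, Cucuzzella, Feng and Scherpen [1] showed that the controller $\dot u=-\mathcal Ly$ gives consensus along bounded solutions under either strict property. In the shifted case they also assume a consensus steady state.

Their theorems require the whole network to have one of the two properties. If devices are certified separately, however, some may have the first and others the second. Existing results do not settle this case. Krasovskii passivity implies shifted passivity in [2, Theorem 2.16], but for a different output. Heterogeneous passivity indices are treated in [9], and frequency-dependent multipliers for linear devices in [10]. To our knowledge, it has not been determined what a mixture of the two nonlinear properties guarantees.

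### 1.1 Contribution

A controller that couples two agents sees the sum of two systems. We therefore characterize such sums, and then draw the consequences for consensus.

1. Among contracting systems on compact convex regions, the limits of sums of a Krasovskii passive and a shifted passive system are exactly the systems that are passive on sinusoids (Theorem 4.2). Limits are taken in long-run root mean square, uniformly over rate-bounded inputs. The describing function [11, 12] is usually an approximate tool and can miss oscillations [13]. The theorem gives its sign an exact meaning in terms of storage functions, as the Kalman–Yakubovich–Popov lemma does for a transfer function.
2. For two scalar agents of different types, the controller of [1] can reproduce any compact invariant set of a smooth flow, together with its asymptotic stability. The only condition is that the prescribed control signal is not a sinusoid or a constant on any orbit. A nonconstant sinusoid is impossible (Theorem 5.1). A stable limit cycle already occurs for two first-order agents (Proposition 2.1).
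3. No linear time-invariant controller with strongly connected first-order integral action works for all mixed networks (Theorem 5.3). Under assumptions like those of [1], a one-way coupling does work (Proposition 5.4).

The proofs borrow four ideas: power balances between harmonics [14], adaptive frequency estimation [15], the duality between storage functions and invariant measures [16, 17], and energy tanks [18].

### 1.2 Organization

Section 2 gives a two-node example. Section 3 explains the main idea on periodic signals. Section 4 proves the characterization, and Section 5 applies it to consensus. Section 6 concludes.

*Notation:* We write $\langle\phi\rangle:=\limsup_{T\to\infty}T^{-1}\int_0^T\phi\,dt$ and $\|y\|_{\rm rms}:=\langle|y|^2\rangle^{1/2}$. A *sinusoid* with mean $c$ is a signal $c+a\cos\omega t+b\sin\omega t$ with $\omega>0$ and $a,b,c\in\mathbb R^m$. Constants count as sinusoids. The vector of ones is $\mathbf 1$, and $|x|_P^2:=x^\top Px$. The letter $C$ denotes positive constants that may change from line to line.

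## 2 Motivating Example

Consider two sources with voltage commands $u_i$ and currents $y_i$:
$$
\dot x_1=1-e^{Rx_1-u_1},\quad y_1=x_1,\qquad\qquad
\dot x_2=u_2-Ry_2,\quad y_2=\psi(Rx_2)/R, \tag{1}
$$
where $R>0$ and $\psi'>0$. The first has a limited upward ramp rate. The second is a nonlinear inductor in series with a resistor. With $s:=Rx_1-u_1$, we have
$$
\frac{d}{dt}(e^s-s-1)=-R\dot x_1^2+\dot y_1\dot u_1,\qquad
\frac d{dt}\int_{x_2^*}^{x_2}(y_2-y_2^*)\,dx_2=-R(y_2-y_2^*)^2+(y_2-y_2^*)(u_2-u_2^*).
$$
Thus the first source is strictly Krasovskii passive and the second is strictly shifted passive, in the sense of Definition 3.1 below. For two nodes, the controller of [1] is
$$
\dot u_1=-\dot u_2=y_2-y_1. \tag{2}
$$

**Proposition 2.1.** *There is a cubic polynomial $\psi$ with $\psi'>0$ such that, for all sufficiently small $R>0$, the closed loop (1), (2) on $u_1+u_2=0$ has an exponentially stable periodic orbit with $y_1\not\equiv y_2$.*

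**Proof.** Put $x:=Rx_2$, $v:=u_2-\psi(x)$ and $w:=y_1-y_2$. Then $s=v+2\psi(x)+Rw$ and
$$
\dot x=Rv,\qquad \dot v=w-R\psi'v,\qquad \dot w=1-e^s-\psi'v .
$$
The function $H:=w^2/2+e^s-s+\psi'v^2/2$ satisfies
$$
\dot H=R\,Q,\qquad Q:=\psi''v^3/2-(e^s-1)^2-(\psi'v)^2 .
$$
For $R=0$, the variable $x$ is constant and $v$ oscillates in a strictly convex potential, with period $T(x,H)$. Let $F(x,H):=(\langle v\rangle,\langle Q\rangle)$ on these orbits. The return map of the section $\{w=0,\ \dot w<0\}$ is smooth and equals $\mathrm{id}+RTF+O(R^2)$.

We choose the coefficients of $\psi$ in turn. Take $\psi'(0)=1$. At $x=0$ the oscillator is $\ddot v+v+e^{2\psi(0)}e^v=1$, and its equilibrium $v_*$ can be placed anywhere near zero through $\psi(0)$. Its orbits of small amplitude $A$ have the Lindstedt expansion
$$
v=v_*+A\cos\vartheta-\beta A^2+\tfrac{\beta}{3}A^2\cos2\vartheta+O(A^3),\qquad \beta:=\frac{1-v_*}{4(2-v_*)},
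$$
where $\vartheta$ is proportional to time. The third central moment of $v$ is therefore $\beta A^4/4+O(A^5)$. Fix a small $A$ and choose $\psi(0)$ so that $\langle v\rangle=0$. On this orbit, $\langle v^3\rangle>0$ and $\partial F_1/\partial H<0$.

Next choose $\psi''(0)$ so that $F_2=0$. The coefficient $\psi'''(0)$ enters the Jacobian $DF$ only through the term $\psi'''(0)\langle v^3\rangle/2$ of $\partial F_2/\partial x$. Taking it large gives both $\det DF>0$ and $\psi'>0$ on $\mathbb R$.

The implicit function theorem now gives a periodic orbit for small $R$. Its nontrivial multipliers are $1+RT\lambda_j+o(R)$, where $\lambda_1,\lambda_2$ are the eigenvalues of $DF$. The vector field has divergence $-R(\psi'+e^s)$, so Liouville's formula yields $\lambda_1+\lambda_2=-\langle\psi'+e^s\rangle<0$. Hence $DF$ is Hurwitz and the orbit is exponentially stable. ∎

The orbit persists when the conserved quantity $u_1+u_2$ is perturbed. Thus current sharing fails on an open set of initial states.

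## 3 Mixed Passivity for Periodic Signals

Let $U\subset\mathbb R^m$ be compact and convex, with nonempty interior. A *system* is
$$
\dot x=f(x,u),\qquad y=h(x)\in\mathbb R^m, \tag{3}
$$
with $f,h$ of class $C^2$, together with a compact convex set $X$ that is positively invariant for $U$-valued inputs. Constant disturbances are absorbed into $f$ and $h$.

**Definition 3.1.** The system is *strictly Krasovskii passive* if there are $\kappa>0$ and a $C^1$ function $V_K(x,u)\ge0$ such that
$$
\dot V_K\le-\kappa|\dot x|^2+\dot y^\top\dot u\qquad\text{for all }x\in X,\ u\in U,\ \dot u\in\mathbb R^m .
$$
It is *strictly shifted passive* if each constant input $c\in U$ has an equilibrium $x^*\in X$, a constant $\kappa>0$ and a $C^1$ function $V_s(x)\geq0$ such that, with $y^*:=h(x^*)$,
$$
\dot V_s\le-\kappa|x-x^*|^2+(y-y^*)^\top(u-c)\qquad\text{for all }x\in X,\ u\in\mathbb R^m .\quad\lhd
$$

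These are Definitions 4.1 and 5.2 of [1] with quadratic dissipation. In the first we set $\dot x=f(x,u)$, as in [2, Definition 2.8], rather than treating $\dot x$ as an independent variable. The consensus proof of [1] uses only this form.

**Definition 3.2.** The system is *harmonically passive* if
$$
\liminf_{T\to\infty}\frac1T\int_0^T(u-c)^\top y\,dt\ge0
$$
for every $U$-valued sinusoid $u$ with mean $c$ and every solution in $X$. $\lhd$

Suppose that $m=1$ and that the response to $c+A\cos\omega t$ converges to a signal of the same period. Then the limit is $A^2/2$ times the real part of the describing function at $(c,A,\omega)$.

Along a sinusoid we have
$$
\dot u^\top\dot y=\frac d{dt}(\dot u^\top y)+\omega^2(u-c)^\top y. \tag{4}
$$
Hence both properties in Definition 3.1 imply harmonic passivity. So a *sum* of such systems, in which the input is shared and the outputs are added, is harmonically passive too.

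To see why a converse may hold, consider a periodic trajectory. Let $P_l$ be the average product of the $l$th harmonics of $u$ and $y$. Krasovskii and shifted passivity give, respectively,
$$
\sum_{l\ge1}l^2P_l\ge0\qquad\text{and}\qquad\sum_{l\ge1}P_l\ge0 .
$$
The vector $(P_1,P_2)=(-2,1)$ satisfies the first inequality strictly, and its negative satisfies the second strictly. So if the input has two harmonics, we can add a signal to one output and subtract it from the other in a way that improves both inequalities. The sum does not change. The next section performs this exchange causally, for all inputs at once.

## 4 Sums of Krasovskii and Shifted Passive Systems

### 4.1 Main Result

**Assumption 4.1.** There is a $C^1$ matrix $P(x)\succ0$ such that $\dot P+P\,\partial_xf+\partial_xf^\top P\prec0$ on $X\times U$. $\lhd$

This is the contraction condition of [19]. Integrating the variational equation along the segments that join two initial states and two inputs gives, for some $\alpha>0$,
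$$
|x(t)-x'(t)|\le Ce^{-\alpha t}+C\int_0^te^{-\alpha s}|u(t-s)-u'(t-s)|\,ds. \tag{5}
$$
Each constant input $c$ has a unique equilibrium $x^*(c)$, and the static map $k:=h\circ x^*$ is of class $C^2$.

We can now state the main result.

**Theorem 4.2.** *Under Assumption 4.1, the following are equivalent.*

1. *The system (3) is harmonically passive.*
2. *For all $\varepsilon_0,M>0$, there are a strictly Krasovskii passive system and a strictly shifted passive system whose outputs $y_K$ and $y_S$ satisfy*
$$
\|y-y_K-y_S\|_{\rm rms}\le\varepsilon_0
$$
*for every common input $u:[0,\infty)\to U$ with $|\dot u|\le M$ and all initial states of the three systems.*

*If $f$ is affine in $u$, the bound on $\dot u$ can be dropped.*

In the lemmas below, the input is called $v$. We write $F\le_dG$ if there is a $C^1$ function $V$ of the state, of $v$ and of a constant $c$ such that
$$
F+\dot V\le G
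$$
for all states in the domain, all $v,c\in U$ and all $\dot v\in\mathbb R^m$. We write $F=_dG$ if equality holds. The domain is compact, so $V$ can always be made nonnegative by adding a constant. We use two approximate passivity properties:
$$
\dot v^\top\dot y\ge_d-\delta(1+|\dot v|^2), \tag{K$_\delta$}
$$
$$
(v-c)^\top y\ge_d-\delta. \tag{S$_\delta$}
$$

### 4.2 Exchanging Power between Harmonics

For $0<\gamma\le1$, define the *exchanger* by
$$
\dot q_0=q_1,\qquad\dot q_1=q_2,\qquad\dot q_2=q_3:=v-q_0-3q_1-3q_2, \tag{6}
$$
$$
\dot\theta=\gamma\Delta-\gamma^2\theta,\qquad \Delta:=(1-\theta)(|q_2|^2+|q_3|^2)-\theta(|q_1|^2+|q_2|^2), \tag{7}
$$
with output
$$
\zeta:=(1-\theta)\zeta_1-\theta\zeta_0,\qquad\zeta_0:=\tfrac18(3q_1+q_2),\qquad\zeta_1:=\tfrac18(q_1+3q_2).
$$
The filter (6) is a cascade of three unit lags with states $q_0+2q_1+q_2$, $q_0+q_1$ and $q_0$. As domain we take the positively invariant set where these three lie in $U$ and $\theta\in[0,1]$. Put
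$$
E:=(1-\theta)q_3+\theta q_1 .
$$
For fixed $\theta\in(0,1)$, the identity $E\equiv0$ says that $q_0$ is a sinusoid with $\omega^2=\theta/(1-\theta)$. The next lemma shows that $\zeta$ and $-\zeta$ each gain $|E|^2$, one for each supply rate.

**Lemma 4.3.** *With $C$ depending only on $U$,*
$$
\dot v^\top\dot\zeta\ge_d|E|^2-C\gamma(1+|\dot v|^2),\qquad -(v-c)^\top\zeta\ge_d|E|^2-C\gamma .
$$

**Proof.** Substituting $v=q_0+3q_1+3q_2+q_3$ and integrating by parts gives
$$
(v-c)^\top q_1=_d3|q_1|^2-|q_2|^2,\qquad(v-c)^\top q_2=_d3|q_2|^2-|q_1|^2 .
$$
The same identities hold with $\dot v$ in place of $v-c$ and all indices raised by one. Hence
$$
(v-c)^\top\zeta_j=_d|q_{j+1}|^2,\qquad\dot v^\top\dot\zeta_j=_d|q_{j+2}|^2,\qquad j=0,1 .
$$
Since $\dot\theta=O(\gamma)$, multiplying such an identity by a polynomial in $\theta$ causes an error $O(\gamma)$. Therefore
$$
\dot v^\top\dot\zeta=_dp_K+O(\gamma)(1+|\dot v|),\qquad-(v-c)^\top\zeta=_dp_S+O(\gamma),
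$$
where
$$
p_K:=(1-\theta)|q_3|^2-\theta|q_2|^2,\qquad p_S:=\theta|q_1|^2-(1-\theta)|q_2|^2 .
$$
We have $p_K-p_S=\Delta$. Since $q_1^\top q_3=_d-|q_2|^2$, we also have $(1-\theta)p_K+\theta p_S=_d|E|^2+O(\gamma)$. It follows that
$$
p_K=_d|E|^2+\theta\Delta+O(\gamma),\qquad p_S=_d|E|^2-(1-\theta)\Delta+O(\gamma).
$$
Finally, $\Delta=\dot\theta/\gamma+\gamma\theta$ by (7). So $\theta\Delta$ and $(1-\theta)\Delta$ are total derivatives up to $O(\gamma)$. ∎

This gain pays for any lack of passivity that sinusoids do not detect. Assumption 4.1 is not needed here.

**Lemma 4.4.** *Let (3) be harmonically passive and let $\delta>0$. There is $\lambda\ge0$ such that, for all sufficiently small $\gamma$, the output $y+\lambda\zeta$ satisfies (K$_\delta$) and the exchanger with output $-\lambda\zeta$ satisfies (S$_\delta$).*

**Proof.** First freeze $\theta$, that is, replace (7) by $\dot\theta=0$. Let $Y$ be the compact domain of $(x,q_0,q_1,q_2,v,\theta)$, and write $w=\dot v$. We claim that
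$$
\frac{w^\top\dot y+\lambda|E|^2-\dot V}{1+|w|^2}+\frac\delta2>0\qquad\text{on }Y\times\mathbb R^m \tag{8}
$$
for some $\lambda\ge0$ and some $C^1$ function $V$ on $Y$. Restoring (7) changes $\dot V$ by $O(\gamma)$. So the claim and Lemma 4.3 prove the lemma.

The numerator in (8) is affine in $w$. Hence the left side extends continuously to the compact space $Y\times(\mathbb R^m\cup\{\infty\})$. As $\lambda$ and $V$ vary, these functions form a convex set. Suppose that none is strictly positive. By the Hahn–Banach and Riesz theorems, some probability measure gives all of them a nonpositive integral.

Multiply this measure by $(1+|w|^2)^{-1}$. Let $\mu$ be the marginal of the result on $Y$, and let $\bar w\in L^1(\mu)$ be the conditional mean of $w$. From now on, evaluate time derivatives at $w=\bar w$. Scaling $V$ and $\lambda$ gives
$$
\int\dot V\,d\mu=0\ \text{ for all }V,\qquad E=0\ \text{ a.e.},\qquad\int\bar w^\top\dot y\,d\mu\le-\frac\delta2 . \tag{9}
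$$

The first identity has two consequences. It remains true when $\mu$ is restricted to $\{\theta\le\theta_0\}$, because $V$ can be multiplied by functions of $\theta$. Also, if a $C^1$ function $G$ vanishes a.e., then so does $\dot G$, as one sees by testing with the products $VG$.

On $\{\theta=1\}$, the equation $E=0$ reads $q_1=0$. Differentiating three times gives $q_2=q_3=\bar w=0$ a.e. This set contributes nothing to the last integral in (9).

On $\{\theta\le\theta_0\}$ with $\theta_0<1$, put $\omega^2:=\theta/(1-\theta)$. The equation $\dot E=0$ gives
$$
\bar w=q_1+(3-\omega^2)q_2+3q_3\qquad\text{a.e.}
$$
Time derivatives are thus taken along an autonomous $C^1$ vector field. Cut it off outside a neighborhood of $Y\cap\{\theta\le\theta_0\}$, and let $\Phi_t$ be its flow. Applying (9) to $V\circ\Phi_t$ shows that the restricted measure is invariant.

Every orbit in the support of this measure stays in $Y$ and satisfies $\dddot q_0=-\omega^2\dot q_0$. Being bounded, $q_0$ is a sinusoid, and so is $v$. By (4), harmonic passivity and Birkhoff's ergodic theorem, the integral of $\bar w^\top\dot y$ over $\{\theta\le\theta_0\}$ is nonnegative. Letting $\theta_0\uparrow1$ contradicts (9). ∎

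### 4.3 From Approximate to Strict Passivity

The constant loss $\delta$ can be recovered from a small linear damping, but only while the input moves. We therefore switch the construction off when the input is nearly at rest. The following system then supplies the static map.

**Lemma 4.5.** *Let $k$ be of class $C^2$ with $\partial k+\partial k^\top\succeq0$ on $U$. For $N\ge2$, consider*
$$
\dot z_j=N^j(z_{j+1}-z_j)\quad(0\le j<N),\qquad z_N:=v,\qquad r:=\frac1N\sum_{j<N}k(z_j) \tag{10}
$$
*on $U^N$. Then $|\dot z_j|^2\le_d|\dot v|^2$ and $\dot v^\top\dot r\ge_d-CN^{-1/2}|\dot v|^2$, with $C$ independent of $N$.*

**Proof.** Put $w_j:=\dot z_j$. From $w_{j+1}-w_j=N^{-j}\dot w_j$ we get $|w_{j+1}|^2=_d|w_j|^2+|w_{j+1}-w_j|^2$. Summing gives
$$
|w_j|^2\le_d|\dot v|^2,\qquad\sum_{j<N}|w_{j+1}-w_j|^2\le_d|\dot v|^2. \tag{11}
$$
Let $d_j:=\partial k(z_j)w_j$. Since $|w_j|\le CN^j$, we have $|\dot d_j|\le CN^j(|w_j|+|w_{j+1}|)$. Now write
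$$
\dot v^\top d_j=w_j^\top d_j+(w_{j+1}-w_j)^\top d_j+\sum_{j<i<N}N^{-i}\dot w_i^\top d_j .
$$
The first term is nonnegative. The second is at least $-C(N^{1/2}|w_{j+1}-w_j|^2+N^{-1/2}|w_j|^2)$. For the remaining terms,
$$
N^{-i}\dot w_i^\top d_j=_d-N^{-i}w_i^\top\dot d_j\ge_d-CN^{j-i}|\dot v|^2 .
$$
Averaging over $j$ and using (11) completes the proof. ∎

Fix $\varepsilon,e_0>0$ and a smooth $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,2e_0]$ and $g=1$ on $[3e_0,\infty)$. Take any system $(f,h,X)$, called the *inner system*, and a point $x^0\in X$. Consider
$$
\begin{aligned}
&\tau\dot v=u-v,\qquad\dot p=v-p,\qquad\dot e=\sigma(a-e),\qquad a:=|v-p|^2,\\
&\dot x=g(2e)f(x,v)+(1-g(2e))(x^0-x),
\end{aligned} \tag{12}
$$
on the domain $v,p\in U$, $|e|\le\bar a:=(\operatorname{diam}U)^2$, $x\in X$. The state $e$ is a slow average of the activity of the input. We use one of the outputs
$$
y_K=\varepsilon v+g(e)h(x)+(1-g(e))r,\qquad y_S=\varepsilon v+g(e)h(x). \tag{13}
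$$
Here either $r=0$, or $r$ is generated by (10) with $N$ so large that $\dot v^\top\dot r\ge_d-\varepsilon|\dot v|^2/8$.

**Lemma 4.6.** *There is $\delta>0$, depending only on $U,\varepsilon,e_0$, with the following property. Suppose that the inner system satisfies (K$_\delta$), respectively (S$_\delta$). Let $\sigma$ be sufficiently small, and then let $\tau$ be sufficiently small. Then (12) is strictly Krasovskii passive with output $y_K$, respectively strictly shifted passive with output $y_S$. The same $\sigma,\tau$ work for all output maps in a $C^2$ neighborhood of $h$, which does not depend on $\sigma,\tau$.*

**Proof.** Let $\chi$ collect all states other than $v$, and write the output as $\varepsilon v+\hat h(\chi)$. In the shifted case, the equilibrium is $v=p=c$, $e=0$, $x=x^0$, with output $\varepsilon c$. We treat both cases together by setting

| | $b$ | $\beta$ | $D$ |
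|---|---|---|---|
| Krasovskii | $\dot v$ | $d\hat h/dt$ | $\lvert\dot v\rvert^2+\lvert\dot\chi\rvert^2$ |
| shifted | $v-c$ | $\hat h$ | $\lvert v-c\rvert^2+\lvert\chi-\chi^*\rvert^2$ |

First regard $v$ as the input. The supply rate is then $b^\top(\varepsilon b+\beta)$.

The inequalities $\dot a\le|\dot v|^2-a$ and $\frac d{dt}|p-c|^2\le|v-c|^2-a$ give $a\le_d|b|^2$. Also $e^2=_dea\le\bar aa$. Hence
$$
W:=\tfrac12(a+e^2/\bar a)\le_d|b|^2 .
$$
Let $I$ be the indicator of $\{e\ge2e_0\}$. Then $W\ge W_0I$, where $W_0:=2e_0^2/\bar a$. Choose
$$
\delta:=\frac{\varepsilon}{32}\min\{1,W_0\}.
$$

Let $V$ be the function in (K$_\delta$) or (S$_\delta$). For all output maps near $h$, the same $V$ works with $2\delta$ in place of $\delta$. Let $V_0$ be the corresponding function for $r$, with $V_0=0$ if $r$ is absent. Where $I=1$, the inner system runs unmodified. Where $I=0$, we have $g(e)=0$. Moreover, $|\frac d{dt}g(e)|\le C\sigma I$. Differentiating $g(e)V+(1-g(e))V_0$ therefore gives
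$$
b^\top(\varepsilon b+\beta)\ge_d\tfrac78\varepsilon|b|^2-(2\delta+C\sigma)(1+|b|^2)I .
$$
Fix $\sigma$ with $C\sigma\le2\delta$. The right side is then at least
$$
\tfrac34\varepsilon|b|^2-\tfrac18\varepsilon W\ge_d\tfrac14\varepsilon(|b|^2+W).
$$

Since $g(2e)=0$ for $e\le e_0$, we have
$$
\frac d{dt}|x-x^0|^2\le-2|x-x^0|^2+Ce^2,\qquad|\dot x|^2\le C(|x-x^0|^2+e^2).
$$
We also have $|\dot p|^2+\dot e^2\le CW$ and $|p-c|^2\le2|v-c|^2+2a$. Together with (11), these bounds give $D\le_dC(|b|^2+W)$. Thus $b^\top(\varepsilon b+\beta)\ge_d2\kappa D$ for some $\kappa>0$ independent of $\tau$.

Finally, $u=v+\tau\dot v$. The supply rate for the input $u$ is therefore
$$
(b+\tau\dot b)^\top(\varepsilon b+\beta)=b^\top(\varepsilon b+\beta)+\tau\frac d{dt}\Big(\frac\varepsilon2|b|^2+b^\top\beta\Big)-\tau b^\top\dot\beta .
$$
In both cases $|b^\top\dot\beta|\le CD$, with $C$ independent of $\tau$. For $C\tau\le\kappa$ we obtain the dissipation $\kappa D$. In the shifted case the storage function depends only on the state. In the Krasovskii case it also depends on $\dot v=(u-v)/\tau$, as Definition 3.1 allows. Given $V$, all constants depend on $h$ only through a $C^2$ bound. ∎

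### 4.4 Proof of Theorem 4.2

*2) implies 1).* Fix a sinusoid and take $M\ge\sup|\dot u|$. Sums are harmonically passive by Section 3. So the lower limit in Definition 3.2 is at least $-\varepsilon_0\|u-c\|_{\rm rms}$, for every $\varepsilon_0>0$.

*1) implies 2).* Apply $u=c+w\cos\omega t$, with $c$ interior to $U$ and $w$ small. By (5), $\limsup_t|y-k(u)|=O(\omega)$. Letting $\omega\to0$ and then scaling $w$ to zero shows that $\partial k+\partial k^\top\succeq0$. Hence Lemma 4.5 applies.

We choose parameters in the order $\varepsilon,N,e_0,\delta,\lambda,\gamma,\sigma,\tau$. Take $\delta$ from Lemma 4.6, and $\lambda,\gamma$ from Lemma 4.4. Apply Lemma 4.6 to two inner systems:

- the system (3) together with an exchanger, with output $h(x)+\lambda\zeta$;
- a second exchanger, with output $-\lambda\zeta'$.

This gives a strictly Krasovskii passive system and a strictly shifted passive system. Primes mark the states of the latter. It remains to estimate the error.

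Let $\bar y$ be the output of (3) driven by $v$. We have $\limsup_t|u-v|\le\tau M$. So (5) shows that $\limsup_t|y-\bar y|$ tends to zero with $\tau$, uniformly in $u$.

If $f=f_0(x)+f_1(x)u$, this holds without a rate bound. Indeed, integration by parts shows that $\int f_1(x)(u-v)\,dt=\tau\int f_1(x)\dot v\,dt$ is $O(\tau)$ on intervals of fixed length $T$. Gronwall's inequality and (5) then give $\limsup_t|y-\bar y|\le Ce^{-\alpha T}+C_T\tau$ for every $T$.

The differences $v-v'$, $p-p'$ and $e-e'$ tend to zero. With $g=g(e)$, we obtain, as $t\to\infty$,
$$
\bar y-y_K-y_S=-2\varepsilon v+g\,\big(\bar y-h(x)+\lambda(\zeta'-\zeta)\big)+(1-g)(\bar y-r)+o(1). \tag{14}
$$
The first term is $O(\varepsilon)$.

For the second term, suppose that $g(e(t))>0$ at a large time $t$. Since $|\dot e|\le2\bar a\sigma$, both $e$ and $e'$ exceeded $3e_0/2$ during the preceding $e_0/(5\bar a\sigma)$ time units. Both inner systems ran unmodified on that interval. The system (3) forgets its initial state exponentially, by (5). So does the exchanger, because (6) is Hurwitz and (7) is affine in $\theta$ with slope at most $-\gamma^2$. Hence the upper limit of the second term tends to zero with $\sigma$, uniformly in $u$ and $\tau$.

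For the third term, compare (3) and (10) with their equilibria for the constant input $p(t)$. Both equilibria have the output $k(p(t))$. Since $|\dot p|=\sqrt a$,
$$
|v(t-s)-p(t)|\le\sqrt{a(t-s)}+\int_0^s\sqrt{a(t-s')}\,ds' .
$$
The stable linear system (10) also satisfies an estimate of the form (5). The Cauchy–Schwarz inequality then gives
$$
|\bar y(t)-r(t)|^2\le C\int_0^te^{-\alpha s}a(t-s)\,ds+o(1),
$$
with $C$ and $\alpha$ independent of $e_0,\sigma,\tau$. Because $a=e+\dot e/\sigma$, we have $\langle(1-g)a\rangle=\langle(1-g)e\rangle\le3e_0$. Also $|g(e(t))-g(e(t-s))|\le C_{e_0}\sigma s$. Therefore
$$
\langle(1-g)|\bar y-r|^2\rangle\le Ce_0+C_{e_0}\sigma .
$$
All terms of (14) can thus be made arbitrarily small in root mean square, in the stated order of parameters. ∎

## 5 Output Consensus in Mixed Networks

In this section, each agent has a scalar input and a scalar output.

### 5.1 Two Agents

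Under (2) with $u_1+u_2=0$, the controller sees the sum of agent 1 and a sign-reversed agent 2. Reversing the signs of both input and output preserves the properties in Definition 3.1. The construction of Section 4 can therefore be used to prescribe the closed-loop dynamics, and here no approximation is involved.

**Theorem 5.1.** *Let $\Phi_t$ be the flow of a smooth, compactly supported vector field $F$ on $\mathbb R^d$. Let $\Xi$ be a nonempty compact invariant set, and let $\eta:\mathbb R^d\to\mathbb R$ be smooth. Suppose that $t\mapsto\eta(\Phi_t\xi)$ is not a sinusoid for any $\xi\in\Xi$.*

*Then there are a strictly Krasovskii passive agent and a strictly shifted passive agent with the following property. Their closed loop with (2), on $u_1+u_2=0$, has a compact invariant set on which the flow is conjugate to $\Phi_t|_\Xi$ and $u_1=\eta(\xi)$. This set is asymptotically stable if $\Xi$ is.*

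*Conversely, for any two agents of these types, $u_1$ is not a nonconstant sinusoid along any closed-loop solution that stays in their domains.*

**Proof.** Take a symmetric interval $U$ with $\eta(\Xi)$ in its interior. Take a closed ball $B$ with $\Xi$ and the support of $F$ in its interior.

We first construct a detector for sinusoids. To a continuous signal $v:\mathbb R\to U$, assign the sequence
$$
\Big(\int_0^\infty je^{-js}v(-s)\,ds\Big)_{j\ge1}\in U^{\mathbb N}.
$$
By uniqueness of moments, this sequence determines $v$ on $t\le0$. The sinusoids give a compact set of sequences, since the limits $\omega\to0$ and $\omega\to\infty$ give the sequences of constants. The signals $\eta(\Phi_t\xi)$, $\xi\in\Xi$, give another compact set.

These two sets are disjoint. Otherwise $\eta$ would be a sinusoid on a backward orbit, and hence on a full orbit in its limit set. By compactness, their projections $Z_{\sin}$ and $Z_\Xi$ onto the first $l$ coordinates are disjoint for some $l$. Choose a smooth function $\phi$ equal to $0$ near $Z_{\sin}$ and to $1$ near $Z_\Xi$.

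Define $\eta_\tau(\xi):=\int_0^\infty e^{-s}\eta(\Phi_{-\tau s}\xi)\,ds$, so that $\tau\dot\eta_\tau=\eta-\eta_\tau$ along $F$. The derivatives of $\Phi_t$ grow at most exponentially. Hence $\eta_\tau$ is $C^2$ for small $\tau$, and $\eta_\tau\to\eta$ in $C^2(B)$. On $B\times U^l$, consider the system
$$
\dot\xi=F(\xi),\qquad\dot\rho_j=j(v-\rho_j)\quad(1\le j\le l),\qquad h_\tau:=-\phi(\rho)\big(\dot\eta(\xi)+\eta_\tau(\xi)\big). \tag{15}
$$
Under a sinusoid, $\rho$ approaches $Z_{\sin}$ and the output eventually vanishes. So (15) is harmonically passive.

Next we choose $e_0$. Let $a_\tau(\xi)$ be the steady-state value of $a$ in (12) for $v=\eta_\tau(\Phi_t\xi)$. It is continuous in $(\xi,\tau)$. The function $a_0$ does not vanish on a whole forward orbit in $\Xi$, since $\eta$ would then be constant on its limit set. By compactness, there are $T,e_0>0$ with $\int_0^Ta_0(\Phi_t\xi)\,dt\ge5e_0T$ on $\Xi$. The steady state of $e$ then exceeds $4e_0$ for all small $\sigma$ and $\tau$.

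Apply Lemmas 4.4 and 4.6 as in Section 4.4 to (15) with output $h_0$, taking $\varepsilon=1/2$ and $r=0$. For small $\tau$, the last statement of Lemma 4.6 lets us replace $h_0$ by $h_\tau$. Let agent 1 be the resulting Krasovskii passive system. Let agent 2 be the shifted passive system with signs reversed. Then $u:=u_1$ satisfies $\dot u=-y_K-y_S$.

In the region where $e,e'>3e_0$ and $\phi=1$, the errors $\tilde u:=u-\eta(\xi)$ and $\tilde v:=v-\eta_\tau(\xi)$ satisfy
$$
\dot{\tilde u}=-\tilde v+\tfrac12(v-v')+\lambda(\zeta'-\zeta),\qquad\tau\dot{\tilde v}=\tilde u-\tilde v .
$$
This system is Hurwitz. Its forcing consists of differences between two copies of the same filters, and these differences decay exponentially. All remaining states, apart from $\xi$, belong to a cascade of exponentially stable filters.

Their steady states, with $\tilde u=\tilde v=0$ and equal copies, form a continuous graph over $\xi$. The part of the graph above $\Xi$ lies in the interior of the region considered, and it is the required invariant set. Deviations from the graph decay exponentially, so this set is asymptotically stable when $\Xi$ is.

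For the converse, suppose that $u_1$ is a sinusoid, and let $c_i$ be the mean of $u_i$. By (2),
$$
(u_1-c_1)y_1+(u_2-c_2)y_2=-(u_1-c_1)\dot u_1,
$$
which has zero average. The two dissipation inequalities and (4) give $\langle|\dot x_1|^2\rangle=\langle|x_2-x_2^*|^2\rangle=0$. Hence $\dot u_1y_1=\frac d{dt}(u_1y_1)-u_1\dot y_1$ and $\dot u_1y_2$ both have zero average. Then (2) gives $\langle\dot u_1^2\rangle=0$, so $u_1$ is constant. ∎

Take for $\Xi$ an attracting circle. We conclude that a smooth nonconstant periodic signal is the control input on a stable limit cycle of some mixed pair if and only if it is not a sinusoid.

**Remark 5.2.** The long-run error in Theorem 4.2 cannot be replaced by a uniform error from rest. Let $U=[-1,1]$, and start both summands at equilibria for $u=0$ where their storage functions vanish. For $u=\sin t$, the identity (4) and $\dot u(\pi/2)=0$ show that their sum satisfies
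$$
\int_0^{\pi/2}u\,(y-y(0))\,dt\ge0 .
$$
Now drive the contracting filter $\rho$ of (15) from rest by this input. For large $l$, we have $\rho(\pi/4)\notin Z_{\sin}$. Take as output a nonpositive bump function at that point which vanishes near $Z_{\sin}$. This system is harmonically passive and violates the inequality. $\lhd$

### 5.2 General Linear Controllers

One may hope to repair the controller by adding damping or dynamics, or by using the types of the agents. Consider $\nu$ agents and a finite-dimensional linear time-invariant controller
$$
u=-G(s)y,\qquad G(s)=\frac{\mathcal L}{s}+G_0(s), \tag{16}
$$
where $\mathcal L\in\mathbb R^{\nu\times\nu}$ and $G_0$ is proper with no pole at zero. The integral controller of [1] and its dynamic extensions have this form.

**Theorem 5.3.** *Suppose that the directed graph of the nonzero entries of $\mathcal L$ is strongly connected. Split the nodes into nonempty sets $\mathcal K$ and $\mathcal S$. Then there are strictly Krasovskii passive agents at $\mathcal K$ and strictly shifted passive agents at $\mathcal S$ whose closed loop with (16) has a periodic solution without output consensus.*

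**Proof.** We first find zero-mean trigonometric polynomials $\bar y$ and $\bar u=-G\bar y$ such that
$$
\pi_i:=\langle\dot{\bar u}_i\dot{\bar y}_i\rangle>0\quad(i\in\mathcal K),\qquad\pi_i:=\langle\bar u_i\bar y_i\rangle>0\quad(i\in\mathcal S). \tag{17}
$$
We use only frequencies $\omega>0$ for which $\mathrm i\omega$ is not an eigenvalue of the controller. Consider the convex cone generated by the vectors $\pi$ of single-frequency signals.

Suppose that this cone misses the open positive orthant. By separation, there is a nonzero vector $\lambda\ge0$ such that, at all these frequencies,
$$
H(\omega):=\Lambda G(\mathrm i\omega)+G(\mathrm i\omega)^*\Lambda\succeq0 .
$$
Here $\Lambda$ is diagonal, with entries $\lambda_i\omega^2$ on $\mathcal K$ and $\lambda_i$ on $\mathcal S$.

If $\lambda_j=0<\lambda_i$, then $H_{jj}=0$. This forces $H_{ij}=0$, and hence $\mathcal L_{ij}=0$. By strong connectivity, all $\lambda_i$ are therefore positive. Strong connectivity also gives $i\in\mathcal S$ and $j\in\mathcal K$ with $\mathcal L_{ij}\ne0$. As $\omega\to0$, the diagonal of $H$ stays bounded, whereas
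$$
H_{ij}=\lambda_i\mathcal L_{ij}/(\mathrm i\omega)+O(1).
$$
This contradicts $H\succeq0$.

So some finite sum of generators is positive. Perturb its frequencies to distinct rational numbers, and perturb its amplitudes so that the components of $\bar y$ are not all identical. Powers at distinct frequencies add, and (17) follows.

It remains to realize each pair $(\bar u_i,\bar y_i)$ by an agent of the required type. Let $U$ contain the range of $\bar u_i$, and let $\omega_0$ be the fundamental frequency. Consider $\dot\xi=\mathrm i\omega_0\xi$ on the disc $|\xi|\le2$. Let $\psi_\tau$ be the real part of the polynomial without constant term for which
$$
\psi_\tau(e^{\mathrm i\omega_0t})=\bar y_i-\varepsilon(\tau s+1)^{-1}\bar u_i .
$$
Put $\phi:=-\ddot\psi_0$ for $i\in\mathcal K$, and $\phi:=\psi_0$ for $i\in\mathcal S$. By (17), we can fix $\varepsilon$ so small that $\pi_0:=\langle\bar u_i\,\phi(e^{\mathrm i\omega_0t})\rangle>0$.

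Choose a smooth $\Gamma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[\pi_0/2,\infty)$. The inner system consists of $\xi$ and a state $\ell$ in a sufficiently large interval:
$$
\dot\ell=\gamma(v\phi(\xi)-\ell),\qquad h_\tau:=\Gamma(\ell)\psi_\tau(\xi).
$$
We have $\Gamma(\ell)v\phi=\Gamma(\ell)(\ell+\dot\ell/\gamma)\ge_d0$. Moreover, $\dot\ell=O(\gamma)$, and $\psi_0$ is the time derivative of a polynomial in $\xi$ and $\bar\xi$. Integration by parts gives
$$
\dot v\dot h_0=_d\Gamma v\phi+O(\gamma)(1+|\dot v|)\quad(i\in\mathcal K),\qquad(v-c)h_0=_d\Gamma v\phi+O(\gamma)\quad(i\in\mathcal S).
$$

Choose $4e_0$ smaller than the steady-state average of $a$ for $v=\bar u_i$. For small $\gamma$, Lemma 4.6 applies with $r=0$. For small $\tau$, it also applies to $h_\tau$.

If $\gamma,\sigma,\tau$ are small enough, the resulting agent has a periodic response to $\bar u_i$ with $\xi=e^{\mathrm i\omega_0t}$, $e>3e_0$ and $\ell>\pi_0/2$. Its output is then $\varepsilon v+\psi_\tau=\bar y_i$. These responses, together with the periodic response of the controller, form the required solution. ∎

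Each agent constructed in this section has the static map $y_i=\varepsilon u_i$. A consensus equilibrium therefore exists, and the failure is dynamic.

### 5.3 One-Way Coupling

Strong connectivity cannot be omitted from Theorem 5.3. Consider
$$
\dot u_{\mathcal S}=-\mathcal L_{\mathcal S}y_{\mathcal S},\qquad\dot u_{\mathcal K}=-Ay_{\mathcal K}+By_{\mathcal S}, \tag{18}
$$
where $\mathcal L_{\mathcal S}$ is the Laplacian of a connected undirected graph on $\mathcal S$, $A\succ0$ and $A\mathbf 1=B\mathbf 1$. For example, start from a connected undirected graph whose subgraph on $\mathcal S$ is connected, and let the nodes in $\mathcal S$ ignore those in $\mathcal K$. The two arguments of [1] can then be applied in cascade.

**Proposition 5.4.** *Let the agents in $\mathcal S$ be strictly shifted passive. Let those in $\mathcal K$ be strictly Krasovskii passive, with $\partial f_i/\partial u_i$ nowhere zero. Consider a closed-loop solution under (18) that stays in the domains of the agents. Suppose that the agents in $\mathcal S$ have an equilibrium in their domains with $y^*_{\mathcal S}=\alpha\mathbf 1$ and $\mathbf 1^\top u^*_{\mathcal S}=\mathbf 1^\top u_{\mathcal S}(0)$. Then $y(t)\to\alpha\mathbf 1$.*

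**Proof.** Let $\mathcal L_{\mathcal S}^+$ be the pseudoinverse. Since $u_{\mathcal S}-u_{\mathcal S}^*\perp\mathbf 1$,
$$
\frac d{dt}\Big(\sum_{i\in\mathcal S}V_{s,i}+\tfrac12|u_{\mathcal S}-u_{\mathcal S}^*|^2_{\mathcal L_{\mathcal S}^+}\Big)\le-\kappa|x_{\mathcal S}-x_{\mathcal S}^*|^2 .
$$
Hence $y_{\mathcal S}-\alpha\mathbf 1$ is square integrable, and it tends to zero by Barbalat's lemma. Next,
$$
\frac d{dt}\Big(\sum_{i\in\mathcal K}V_{K,i}+\tfrac12|y_{\mathcal K}-\alpha\mathbf 1|_A^2\Big)\le-\kappa|\dot x_{\mathcal K}|^2+\dot y_{\mathcal K}^\top B(y_{\mathcal S}-\alpha\mathbf 1).
$$
Young's inequality shows that $\dot x_{\mathcal K}$ is square integrable. Two applications of Barbalat's lemma give $\dot x_{\mathcal K}\to0$ and $\ddot x_{\mathcal K}\to0$. Since $\partial f_i/\partial u_i$ is bounded away from zero, $\dot u_{\mathcal K}\to0$. Then (18) gives $y_{\mathcal K}\to\alpha\mathbf 1$. ∎

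We close by returning to the motivating example.

**Example 5.5.** For the sources (1), take $\dot u_1=y_2-y_1$ and $\dot u_2=0$. By Proposition 5.4, every bounded solution achieves current sharing. The price is that $u_1+u_2$ is no longer conserved, and source 2 alone determines the consensus value. $\lhd$

## 6 Conclusion

We have characterized what Krasovskii and shifted passivity guarantee together. For contracting systems on compact convex regions, and up to an arbitrarily small long-run error on rate-bounded inputs, being a sum of the two types is the same as being passive on sinusoids. Consequently, the two device certificates are not interchangeable within one network. Linear controllers with strongly connected first-order integral action cannot guarantee consensus for all mixed networks, whereas a one-way coupling can, under the assumptions of Proposition 5.4. Nonlinear and time-varying controllers are not covered by Theorem 5.3. An exact description of sums that includes transients remains open.
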